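# FlatPlanE: Complete Representations of Planar Graphs in Optimal, Sublogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network is *complete* on a class of graphs if it separates all non-isomorphic members of that class. For planar graphs with $n$ nodes, the known completeness guarantees require at least logarithmically many layers, both for the decomposition-based model BasePlanE and for higher-order models. We show that fewer layers suffice, and we determine how many are needed. Our architecture, FlatPlanE, is complete on planar graphs with $O(\log n/\log\log n)$ layers. Each layer is a single round of $O(n\log^{\varepsilon}n)$ scalar messages, for any fixed $\varepsilon>0$. Almost every parametrization separates all pairs of graphs at once, and also separates all non-equivalent nodes. More generally, with $O(sn)$ messages per layer and $s\ge2$, the optimal depth is
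$$\Theta\Big(1+\frac{\log n}{\log s}+\frac{\log n}{\log\log(sn)}\Big).$$
The lower bound holds for every equivariant message passing architecture whose wiring is independent of the node features, regardless of its width and its update functions.

## 1 Introduction

Standard message passing neural networks (MPNNs) are limited by the 1-dimensional Weisfeiler–Leman (WL) algorithm (Xu et al., 2019; Morris et al., 2019), and they confuse even very small planar graphs. Dimitrov et al. (2023) addressed this with BasePlanE, a model that operates on the Block-Cut and SPQR trees of its input. Their main theorem states that any two non-isomorphic planar graphs with at most $n$ nodes are separated by some parametrization with $\lceil\log_2n\rceil+1$ layers.

A logarithm also appears for higher-order models. WL of a suitable fixed dimension identifies planar graphs in $O(\log n)$ rounds (Grohe and Kiefer, 2021), and every fixed dimension needs $\Omega(\log n)$ rounds to tell one long cycle from two. For BasePlanE, the layer count even understates the depth: each layer traverses trees bottom-up, which takes $\Theta(n)$ sequential steps on a path. We ask whether logarithmic depth is necessary, counting every round of communication as a layer.

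Our contributions are the following.

- We introduce FlatPlanE (Section 5) and prove that it is complete on planar graphs with $O(\log n/\log\log n)$ layers of near-linear size (Section 6). One parametrization serves all pairs of graphs, and the node representations are complete as well. The preprocessing takes quadratic time, as for BasePlanE, but it never reads the features.
- We prove that the depth of FlatPlanE is optimal up to a constant factor, for every number of messages per layer (Section 7). We also show that BasePlanE needs $\Omega(\log n)$ layers, so the improvement requires a new architecture.

| Model | Layers | Sequential steps per layer | Messages per layer |
|---|---|---|---|
| BasePlanE | $\lceil\log_2 n\rceil+1$ | up to $\Theta(n)$ | $O(n)$ |
| WL of suitable fixed dimension | $\Theta(\log n)$ | $O(1)$ | polynomial |
| FlatPlanE, $s=\lceil\log^\varepsilon n\rceil+1$ | $O(\log n/\log\log n)$ | $1$ | $O(n\log^\varepsilon n)$ |
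| Every complete lifted MPNN | $\ge(1-o(1))\log n/\log\log n$ | $1$ | polynomial |

All proofs are given in the appendix.

## 2 A primer on graphs, decompositions, and lifted networks

**Graphs.** A graph $G=(V,E,\zeta)$ is finite, simple and undirected, with features $\zeta:V\to\mathbb R^d$. Input graphs are nonempty. Isomorphisms preserve features. A *pointed graph* $(G,\bar a)$ has a distinguished tuple of distinct nodes, which isomorphisms preserve entry by entry. Its *type* is its isomorphism class. We write $[k]=\{1,\dots,k\}$, and logarithms are to base 2 unless indicated.

A construction on $(V,E)$ is *canonical* if every isomorphism between two inputs induces an isomorphism between the outputs.

**Decompositions.** A *tree decomposition* is a tree $T$ with bags $B_x\subseteq V$ that cover all nodes and edges, such that the bags containing any given node form a subtree. For a subtree $R$, let $G_R=\bigcup_{x\in R}G[B_x]$. The *boundary* $\partial R$ consists of the nodes of $G_R$ that also occur in a bag outside $R$. It equals the union of the sets $B_x\cap B_y$ over the tree edges $xy$ leaving $R$.

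**Lifted networks.** A *lifting* of depth $L$ assigns to each featureless graph $(V,E)$:

- a node set $W\supseteq V$ with labels $\lambda:W\to\mathbb N$;
- sets $E_1,\dots,E_L\subseteq W\times\mathbb N\times W$ of labeled arcs.

Every isomorphism between two inputs must extend to a bijection between their sets $W$ that preserves $\lambda$ and each $E_\ell$. The *load* is $\max\{|W|,|E_1|,\dots,|E_L|\}$. Tuples used as labels are encoded as integers in a fixed way.

Set $\zeta(w)=0$ for $w\notin V$. A *lifted MPNN* computes $h_w^{(0)}$ from $(\lambda(w),\zeta(w))$, and then
$$h_w^{(\ell)}=\psi_\ell\Big(h_w^{(\ell-1)},\ \{\!\{(e,h_{w'}^{(\ell-1)}) : (w',e,w)\in E_\ell\}\!\}\Big)$$
with arbitrary functions $\psi_\ell$. Its output $z_G$ is a function of the multiset of final states. The lifting sees only the graph structure, so the features are processed by the network alone.

**Colors.** Taking the initialization and all $\psi_\ell$ to be identity maps gives formal states $c_w^{(\ell)}$, which we call *colors*. A color records the whole history of its node, and it determines the state of that node in every network on the same lifting.

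## 3 Related work

Kiefer et al. (2019) bounded the WL dimension of planar graphs by three, and García et al. (2026) showed that it is two. Logarithmic bounds on the number of rounds were obtained for triconnected planar graphs (Grohe and Verbitsky, 2006; Verbitsky, 2007) and then for all planar graphs (Grohe and Kiefer, 2021). Among specialized models, Bause et al. (2025) obtain completeness on outerplanar graphs, Chen et al. (2026) on graphs of treewidth two, and De Santis et al. (2026) on graphs with a given embedding. None of these results gives sublogarithmic depth. Jogl et al. (2023) show that many higher-order, subgraph and topological models can be simulated by message passing on a transformed graph, which motivates our definition of a lifting.

Our construction uses the same graph components as Dimitrov et al. (2023), who follow Kukluk et al. (2004). It also draws on three classical ideas: cutting a tree into many small pieces (Gazit et al., 1988), saving a factor $\log\log n$ in depth by exhaustive enumeration (Chandra et al., 1984), and naming strings by doubling (Karp et al., 1972). The difficulty is to combine them equivariantly, with small load, and without multiplying their depths. Separation by generic analytic weights is due to Amir et al. (2023); see also Bravo et al. (2024).

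One of our lower bounds uses twists in the style of Cai et al. (1992). Its analysis of stabilizers is inspired by lower bounds for symmetric circuits and formulas (Anderson and Dawar, 2017; He and Rossman, 2023), above all by Rossman's (2019) bound for subspace-invariant $\mathrm{AC}^0$ formulas computing parity. In our setting, a gate may be any function of a multiset.

## 4 A shallow decomposition of planar graphs

Fix an integer $s\ge2$ and a planar graph with at most $n$ nodes. Nothing in this section depends on the features. A *port* of a graph is the empty set, a single node, or the pair of ends of an edge.

**Decomposing the graph.** We first merge the Block-Cut and SPQR trees.

**Lemma 4.1.** *One can compute in time $O(n^2)$ a canonical rooted tree decomposition $T$ of $G$, with a skeleton graph $S_x$ on each bag $B_x$, such that:*

1. *$S_x$ is a complete graph on at most two nodes, a cycle, or a triconnected planar graph;*
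2. *$G[B_x]\subseteq S_x$, and $B_x\cap B_y$ is a port of $S_x$ for every tree edge $xy$;*
3. *the weights $\mu(x)=1+|B_x|$ have total $\mu(T)=O(n)$.*

**Splitting the tree.** A *piece* is a subtree of $T$ with at most two tree edges leaving it.

**Lemma 4.2.** *For every piece $P$ and integer $t\ge2$, there is a canonical nonempty set $X\subseteq P$ of size at most $2t+4$ such that every component of $P-X$ is a piece of weight at most $\mu(P)/t$, with all its leaving edges ending in $X$.*

Starting from $T$, we split each piece $P$ recursively, using
$$t=\Big\lceil\sqrt{\log(2s\mu(P))}\Big\rceil\ge2 .$$
From now on, "piece" refers to the pieces of this recursion. Every tree node belongs to the set $X$ of exactly one piece.

A component $Q$ of $P-X$ is a *link* if two edges leave it. Otherwise a single edge joins it to some $x\in X$, and we call it *pendant at* $x$. In that case $\partial Q$ is a port of $S_x$. The *star* $P_x$ consists of $x$ and its pendant pieces, so $\partial P_x\subseteq B_x$.

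The stars and links partition $P$, and we call them its *parts*. Let $Z_P$ be the union of their boundaries. There are fewer than $|X|$ links, so at most $2|X|$ tree edges leave a part. For every part $R$ we therefore have
$$|Z_P|\le 8t+16,\qquad \partial P\subseteq Z_P,\qquad V(G_R)\cap Z_P=\partial R. \tag{1}$$
The graphs of different parts are disjoint outside $Z_P$.

**Enumerating a skeleton.** Let $k=|B_x|$. The skeleton $S_x$ has a canonical family of at most $12\mu(x)$ bijections $[k]\to B_x$, each computable in linear time. For a triconnected skeleton, Weinberg's (1966) traversal gives one for each directed edge and each of the two embeddings (Whitney, 1933). For a cycle we take the $2k$ traversals, and for $k\le2$ we take all bijections.

We *decorate* $S_x$ by marking the nodes of $\partial P_x$ and by giving each port $p$ the total weight of the pieces pendant at $x$ with boundary $p$. Each bijection in the family pulls the decorated skeleton back to $[k]$. Let $S_x^*$ be the lexicographically least result, and let $F_x$ be the set of bijections that attain it. We call them *frames*.

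Since the family is canonical, $F_x$ is the set of all isomorphisms from $S_x^*$ to the decorated $S_x$. In particular, $|F_x|=|\mathrm{Aut}(S_x^*)|$.

**Lemma 4.3.** *Some $\rho\in\mathrm{Aut}(S_x^*)$ has order $m\ge|F_x|/120$ and leaves at most two nonempty ports in orbits shorter than $m$. Every such $\rho$ satisfies $m\le\mu(x)$.*

Let $\rho_x$ be the lexicographically least such permutation, and let $m_x$ be its order. A port of $S_x^*$ is *regular* if its $\rho_x$-orbit has length $m_x$, and *polar* otherwise. There are at most three polar ports. The least port of each regular orbit is its *representative*.

The decoration is constant on orbits. Hence, if $Q$ is pendant at $x$ and $\partial Q$ is the image of a regular port under some frame, then
$$m_x\,\mu(Q)\le\mu(P). \tag{2}$$
A rotation of large order takes many layers to resolve. Inequality (2) says that the pieces it moves are correspondingly small.

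## 5 FlatPlanE: Representation learning in few rounds

The lifting consists of four encoders for every piece $P$. Each node is labeled by its kind, with separate labels for the original nodes and for the *root* $\mathsf{out}(T,())$. Each arc carries the name of its encoder and stage, in addition to the labels below.

**PortEnc.** For every $x\in X$ and every ordering $\bar p$ of a port $p$ of $S_x$, there is a node $\mathsf{port}(x,\bar p)$. It receives:

- an arc from the $i$-th node of $\bar p$, labeled by $i$ and by a bit indicating whether $p$ is an edge of $G$;
- an arc from $\mathsf{out}(Q,\bar p)$ for every piece $Q$ pendant at $x$ with $\partial Q=p$.

**FrameEnc.** A node $\mathsf{rot}(x)$ receives a loop labeled $(i,\rho_x(i))$ for each $i\in[k]$. For each $\phi\in F_x$, a node $\mathsf{frame}(x,\phi)$ receives arcs in stages.

- *Stage 0:* from $\mathsf{port}(x,\phi(\bar q))$, labeled $\bar q$, for every ordering $\bar q$ of every representative.
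- *Stage $i$, for $1\le i\le\lceil\log_sm_x\rceil$:* from $\mathsf{frame}(x,\phi\rho_x^{\,js^{i-1}})$, labeled $j$, for $0\le j<s$.
- *Closing stage:* from $\mathsf{rot}(x)$, and from $\mathsf{port}(x,\phi(\bar q))$, labeled $\bar q$, for every ordering $\bar q$ of every polar port.

Polar ports are read last because (2) does not apply to them.

**StarEnc.** For every ordering $\bar a$ of $\partial P_x$, a node $\mathsf{star}(x,\bar a)$ receives an arc labeled $\phi^{-1}(\bar a)$ from every $\mathsf{frame}(x,\phi)$.

**GlueEnc.** For every ordering $\bar z$ of $Z_P$, a node $\mathsf{glue}(P,\bar z)$ receives one arc per part. The arc comes from $\mathsf{star}(x,\bar z|_{\partial P_x})$ for a star $P_x$, and from $\mathsf{out}(Q,\bar z|_{\partial Q})$ for a link $Q$. For every ordering $\bar a$ of $\partial P$, a node $\mathsf{out}(P,\bar a)$ receives an arc from every $\mathsf{glue}(P,\bar z)$ with $\bar z|_{\partial P}=\bar a$. Each of these arcs is labeled by the positions in $\bar z$ of the boundary concerned.

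**Schedule.** For each $x$, all arcs of one stage of FrameEnc form a *batch*. For every auxiliary node other than a frame node, its incoming arcs form a batch. Stage $i\ge1$ waits only for stage $i-1$. Every other batch waits until its senders are *finished*, that is, until they have received all their batches. The closing stage also waits for the earlier stages, and the loops at $\mathsf{rot}(x)$ wait for nothing.

We place each batch in the earliest layer allowed by these rules, obtaining $E_1,\dots,E_\tau$. Then we reverse the computation: for every $(w',e,w)\in E_\ell$, we put $(w,(\mathrm{back},\ell,e),w')$ into $E_{2\tau+1-\ell}$. Finally, we append empty layers so that all inputs with at most $n$ nodes have the same depth $L$. All choices are canonical, so this is a lifting.

**Update.** The states are scalars:
$$h_w^{(0)}=\theta^\top\big(\lambda(w)\,\|\,\zeta(w)\big),\qquad h_w^{(\ell)}=h_w^{(\ell-1)}+\alpha_\ell\sum_{(w',e,w)\in E_\ell}\cos\big(\beta_\ell h_{w'}^{(\ell-1)}+\gamma_\ell e+\delta_\ell\big).$$
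The output is $z_G=\sum_{w\in W}\cos(\beta h_w^{(L)}+\delta)$. For each graph structure, it is a smooth function of the features and the parameters.

## 6 Expressive power and efficiency of FlatPlanE

For integers $n,s\ge2$, define
$$D(n,s)=1+\frac{\log n}{\log s}+\frac{\log n}{\log\log(sn)} .$$

**Theorem 6.1.** *On planar graphs with at most $n$ nodes, FlatPlanE has $L=O(D(n,s))$ layers and load $O(sn)$, with absolute implied constants. Let $K\subseteq\mathbb R^d$ be countable. For Lebesgue-almost every parametrization, the following hold simultaneously for all such graphs $G_1,G_2$ with features in $K$:*

1. *$z_{G_1}=z_{G_2}$ if and only if $G_1$ and $G_2$ are isomorphic;*
2. *for nodes $u$ of $G_1$ and $u'$ of $G_2$, we have $h_u^{(L)}=h_{u'}^{(L)}$ if and only if $(G_1,u)\cong(G_2,u')$.*

*In particular, for every fixed $\varepsilon>0$, depth $O(\log n/\log\log n)$ and load $O(n\log^\varepsilon n)$ suffice.*

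Taking $K$ to be the set of features of two given graphs recovers the pairwise guarantee of Dimitrov et al. (2023), for arbitrary real features. Taking $K=\mathbb Q^d$ gives one network for all rational inputs.

For the proof, we associate a pointed graph, its *object*, with each node of the lifting other than the nodes $\mathsf{rot}(x)$. Let $G_{x,p}$ be the union of $G[p]$ and the graphs $G_Q$ of all pieces $Q$ pendant at $x$ with boundary $p$.

| Node | Object |
|---|---|
| $v\in V$ | $(G[\{v\}],v)$ |
| $\mathsf{port}(x,\bar p)$ | $(G_{x,p},\bar p)$ |
| $\mathsf{frame}(x,\phi)$ | $(G_{P_x},(\phi(1),\dots,\phi(k)))$ |
| $\mathsf{star}(x,\bar a)$ | $(G_{P_x},\bar a)$ |
| $\mathsf{glue}(P,\bar z)$ | $(G_P,\bar z)$ |
| $\mathsf{out}(P,\bar a)$ | $(G_P,\bar a)$ |

**Lemma 6.2.** *The color of a finished node determines the type of its object, by a rule that does not depend on the input graph.*

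The root therefore knows $G$. The reversed layers tell each original node where it lies in $G$.

**Lemma 6.3.** *If original nodes $u$ of $G_1$ and $u'$ of $G_2$ have the same final color, then $(G_1,u)\cong(G_2,u')$.*

Generic weights lose none of this information.

**Lemma 6.4.** *For features in a countable set and almost every parametrization, distinct colors of a layer yield distinct states, and distinct multisets of final colors yield distinct outputs.*

Finally, the recursion has few levels, and by (2) the costs of the rotations telescope across them.

**Lemma 6.5.** *The lifting has $\tau=O(D(n,s))$ and load $O(sn)$.*

**Runtime efficiency.** A layer takes $O(sn)$ scalar operations. The lifting is computed once, with $O(n^2+snL)$ integer operations (Appendix B). This is $O(n^2)$ for polylogarithmic $s$.

## 7 Optimality of the depth

Both nonconstant terms of $D(n,s)$ are necessary. One is forced by many independent reflections, and the other by a single rotation of large order.

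**Theorem 7.1.** *Let $M\ge n\ge14$. Suppose that a lifted MPNN of depth $L$ and load at most $M$ separates all non-isomorphic planar graphs with at most $n$ nodes and features in $\{0,\dots,6\}$. Then*
$$\text{(i)}\quad L\ge\frac{\log\lfloor(n-2)/6\rfloor}{\log(1+\log M)},\qquad\qquad\text{(ii)}\quad L\ge\frac{\log(n/2)}{2\log(1+2M/n)}-1 .$$
*Consequently, load $O(sn)$ requires depth $\Omega(D(n,s))$.*

Thus linear load forces logarithmic depth, while any load $n\cdot\omega(1)$ permits depth $o(\log n)$. Raising the load from $n\log^\varepsilon n$ to any polynomial gains only a constant factor.

The walks used by BasePlanE may depend on the features, so this model needs a separate argument. We use two conventions for its preprocessing, reflecting the bottom-up algorithm on which it is based. First, a triconnected block is a single SPQR component. Second, the Weinberg walks chosen in the branch below a cut node depend only on that rooted branch, up to isomorphism.

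**Proposition 7.2.** *For every $k\ge1$, there are two non-isomorphic planar graphs, with constant features and at most $6\cdot8^k$ nodes, that no parametrization of BasePlanE with at most $k$ layers separates.*

## 8 Limitations, discussions, and outlook

Our results are asymptotic. GlueEnc enumerates all orderings of a small set, which makes the constant in the load very large, and we make no empirical claims. The neural statements assume exact real arithmetic and do not address training.

Theorem 7.1 needs the lifting to be independent of the features. Some such restriction is unavoidable, since a preprocessing step that reads the features could simply hand the network a canonical form of its input. For Theorem 6.1, the restriction only strengthens the result.

It remains open to find the leading constant of the optimal depth at polynomial load, and to decide whether the same trade-off holds for larger minor-closed classes.

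## References

- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 2017.
- F. Bause et al. Maximally expressive GNNs for outerplanar graphs. *TMLR*, 2025.
- C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- A. Chandra, L. Stockmeyer, U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.
- R. Chen et al. Decomposition-adaptive 2-FWL. arXiv:2612.15180, 2026.
- F. F. De Santis et al. Weisfeiler-Leman for embedded graphs. arXiv:2612.49433, 2026.
- G. Di Battista, R. Tamassia. On-line maintenance of triconnected components with SPQR-trees. *Algorithmica*, 1996.
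- R. Dimitrov, Z. Zhao, R. Abboud, İ. İ. Ceylan. PlanE: Representation learning over planar graphs. *NeurIPS*, 2023.
- A. García, P. Montealegre, M. Ríos-Wilson, J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
- H. Gazit, G. Miller, S.-H. Teng. Optimal tree contraction in the EREW model. In *Concurrent Computations*, 1988.
- M. Grohe, S. Kiefer. Logarithmic Weisfeiler-Leman identifies all planar graphs. *ICALP*, 2021.
- M. Grohe, O. Verbitsky. Testing graph isomorphism in parallel by playing a game. *ICALP*, 2006.
- C. Gutwenger, P. Mutzel. A linear time implementation of SPQR-trees. *Graph Drawing*, 2001.
- W. He, B. Rossman. Symmetric formulas for products of permutations. *ITCS*, 2023.
- J. Hopcroft, R. Tarjan. Dividing a graph into triconnected components. *SIAM J. Comput.*, 1973.
- F. Jogl, M. Thiessen, T. Gärtner. Expressivity-preserving GNN simulation. *NeurIPS*, 2023.
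- R. Karp, R. Miller, A. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. *STOC*, 1972.
- S. Kiefer, I. Ponomarenko, P. Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. *J. ACM*, 2019.
- J. Kukluk, L. Holder, D. Cook. Algorithm and experiments in testing planar graphs for isomorphism. *J. Graph Algorithms Appl.*, 2004.
- P. Mani. Automorphismen von polyedrischen Graphen. *Math. Ann.*, 1971.
- C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- B. Rossman. Subspace-invariant AC⁰ formulas. *Log. Methods Comput. Sci.*, 2019.
- O. Verbitsky. Planar graphs: Logical complexity and parallel isomorphism tests. *STACS*, 2007.
- L. Weinberg. A simple and efficient algorithm for determining isomorphism of planar triply connected graphs. *IEEE Trans. Circuit Theory*, 1966.
- H. Whitney. 2-isomorphic graphs. *Amer. J. Math.*, 1933.
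- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Proofs of the statements

### A.1 The decomposition

**Proof of Lemma 4.1.** We use the standard properties of SPQR trees, taken without Q-nodes (Hopcroft and Tarjan, 1973; Di Battista and Tamassia, 1996; Gutwenger and Mutzel, 2001). The SPQR tree of a block with at least three nodes is unique, has linear total size, and is computable in linear time. The node sets of its skeletons form a tree decomposition. Adjacent skeletons meet in the ends of a virtual edge of both. Each skeleton is a bond, a cycle, or a simple triconnected graph, and is planar if the block is.

Take this decomposition for each such block, replacing bonds by single edges. Give each bridge and each isolated node a single bag. If an edge of the block has both ends in $B_x$, then either it belongs to the skeleton of $x$, or its ends also lie in a neighboring bag and span a virtual edge. Thus $G[B_x]\subseteq S_x$.

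The center of a tree is a node or an edge. Whenever we take a center and it is an edge, we subdivide it by a bag equal to the intersection of its two bags, and use the new tree node.

Root the tree of each block at its center. For every cut node $v$, add a bag $\{v\}$. In each block containing $v$, join this bag to the unique highest bag containing $v$. This gives a tree decomposition of each connected component. Join the centers of these trees to a new root with an empty bag. All added bags have at most two nodes and receive complete skeletons.

Every step is canonical, and properties 1 and 2 hold. Property 3 follows from $|E|\le3n$. ∎

**Proof of Lemma 4.2.** Process $P$ bottom-up. Let $r(x)$ be $\mu(x)$ plus the sum of $r(y)$ over the unselected children $y$ of $x$ in $P$. Select $x$ if $r(x)>\mu(P)/t$.

The selected nodes account for disjoint sets of weight greater than $\mu(P)/t$, so there are at most $t-1$ of them. A component of unselected nodes with top node $y$ has weight $r(y)\le\mu(P)/t$.

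Add the top node of $P$ and the ends in $P$ of its leaving edges. This gives at most $t+2$ nodes. Let $X$ be their closure under lowest common ancestors, which at most doubles their number.

Every edge leaving a component $Q$ of $P-X$ ends in $X$, and exactly one of these edges goes upward. If two went downward, the lowest common ancestor of their lower ends would lie in both $Q$ and $X$. Hence $Q$ is a piece. ∎

**Proof of Lemma 4.3.** Let $A=\mathrm{Aut}(S_x^*)$. If $k\le2$, take the identity. If the skeleton is a cycle, take a generator of the rotations in $A$. These form a subgroup of index at most two that acts freely on nodes and edges.

Otherwise we use the theorem of Mani (1971): every triconnected planar graph is the graph of a convex polytope in $\mathbb R^3$ whose isometries induce all automorphisms of the graph. Thus $A$ is a finite group of isometries fixing an interior point of the polytope. Its rotations form a subgroup of index at most two. A finite rotation group is cyclic, dihedral, or of order at most 60. Hence $A$ contains a rotation $\rho$ with $[A:\langle\rho\rangle]\le120$.

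All nontrivial powers of $\rho$ have the same axis. A node or edge in a short orbit is stabilized by such a power, so its midpoint lies on the axis. The axis meets the surface of the polytope in two points, and distinct nodes and edges have distinct midpoints. So there are at most two such ports.

For the last assertion, if $k\ge3$, then some node has an orbit of length $m$, and so $m\le k$. If $k\le2$, then $m\le k!\le1+k$. ∎

### A.2 Completeness

We repeatedly use the following *gluing principle*. Let $H=\bigcup_iH_i$, and let $\bar z$ enumerate a set $Z\subseteq V(H)$ outside which the $H_i$ are pairwise disjoint. Let $\bar a_i$ enumerate $V(H_i)\cap Z$. Then the multiset of pairs
$$\big(\text{positions of }\bar a_i\text{ in }\bar z,\ \text{type of }(H_i,\bar a_i)\big)$$
determines the type of $(H,\bar z)$.

Indeed, take two such unions with equal multisets. Choose any matching of equal pairs, and any isomorphisms between the matched pointed graphs. These maps agree on $Z$, so their union is an isomorphism.

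**Proof of Lemma 6.2.** We use induction along the schedule. The color of an original node contains its feature. The color of an auxiliary node contains its kind, as well as the labels and sender colors of all arcs it has received.

*Port nodes.* The messages give the features on $\bar p$, whether $p$ is an edge of $G$, and the multiset of types $(G_Q,\bar p)$. Apply the gluing principle with $Z=p$.

*Frame nodes.* Write $\rho=\rho_x$. We claim that after stage $i$, the color of $\mathsf{frame}(x,\phi)$ determines the type of the object of
$$\mathsf{port}(x,\phi\rho^j(\bar q))$$
for every ordered representative $\bar q$ and every $0\le j<s^i$. For $i=0$, this is the message labeled $\bar q$. For $i\ge1$, write $j=j_1s^{i-1}+j_0$ with $0\le j_0<s^{i-1}$, and apply the claim for stage $i-1$ to the message labeled $j_1$.

After the last numbered stage we have $s^i\ge m_x$, so all regular ports are covered. The closing stage supplies the polar ports, the number $k$, and the permutation $\rho$. Thus, for every port of $S_x^*$, the color determines an ordering $\bar q'$ of that port as an explicit tuple over $[k]$, together with the type of the object at $\phi(\bar q')$.

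By Lemma 4.1, the graphs $G_{x,p}$ have union $G_{P_x}$. Each meets $B_x$ exactly in $p$, and they are disjoint outside $B_x$. Apply the gluing principle with $Z=B_x$.

*Glue nodes.* The messages give the types of the parts and the positions of their boundaries. By (1), the gluing principle applies with $Z=Z_P$.

*Star and out nodes.* Any one incoming message suffices. The sender's object has the required underlying graph, and the arc label says which of its distinguished nodes to keep, and in which order. ∎

**Proof of Lemma 6.3.** We first find a path from $u$ to the root whose arcs lie in increasing layers, all at most $\tau$.

The node $u$ sends to $\mathsf{port}(x,(u))$ for any bag $B_x$ containing it. Every ordered port of $S_x$ has the form $\phi(\bar q)$, where $\phi$ is a frame and $\bar q$ orders a representative or a polar port. This is because $F_x$ is closed under $\phi\mapsto\phi\rho_x$. So every port node sends to a frame node. Every frame node sends to a star node, every star node to a glue node, and every glue node to an out node. An out node other than the root sends to a port or glue node of the parent piece.

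We obtain a path $u=w_0,\dots,w_r$ ending at the root, with arcs $(w_{i-1},e_i,w_i)\in E_{\ell_i}$ and $\ell_1<\dots<\ell_r$. It contains no arc between two frame nodes.

The reversed arcs lie in the layers $\ell_i^*=2\tau+1-\ell_i$, which decrease with $i$. Since $u$ and $u'$ have the same color, $w_0'=u'$ receives in layer $\ell_1^*$ an arc labeled $(\mathrm{back},\ell_1,e_1)$. Its sender $w_1'$ can be chosen to have the same color as $w_1$ after layer $\ell_1^*-1$. In particular, both liftings have the same value of $\tau$.

As $\ell_2^*\le\ell_1^*-1$, we can repeat this step. We obtain a path $w_0',\dots,w_r'$ in the lifting of $G_2$, with the same arc labels and layers, such that $c_{w_i}^{(\tau)}=c_{w_i'}^{(\tau)}$ for all $i$. The label of $w_r'$ shows that it is the root.

We show by induction on $i$ that some isomorphism between the objects of $w_i$ and $w_i'$ maps $u$ to $u'$. This is clear for $i=0$.

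If $w_i$ is a star or out node, the isomorphism for $i-1$ still works, because the two arc labels agree.

Otherwise, the proof of Lemma 6.2 expresses both objects as gluings with equal multisets of constituents. The objects of $w_{i-1}$ and $w_{i-1}'$ are constituents at the same positions, again because the arc labels agree. Match these two using the isomorphism for $i-1$, and match the remaining constituents by position and type. The gluing principle gives the required isomorphism.

The case $i=r$ proves the lemma. ∎

**Proof of Lemma 6.4.** There are countably many colors. The state associated with a color is a real-analytic function of the parameters. A nonzero real-analytic function on a Euclidean space vanishes only on a null set. It therefore suffices to show that distinct colors of a layer give distinct functions.

At layer 0 they give distinct linear forms in $\theta$. For $\ell\ge1$, use induction to fix the earlier parameters so that all colors of layer $\ell-1$ have distinct states. Consider two distinct colors of layer $\ell$. If their previous colors differ, take $\alpha_\ell=0$.

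Otherwise they have different finite multisets $A\ne A'$ of incoming pairs $(e,h)$. Take $\alpha_\ell=1$, and suppose that the two cosine sums agree for all $\beta_\ell,\gamma_\ell,\delta_\ell$. Setting $\delta_\ell=0$ and $\delta_\ell=-\pi/2$ gives
$$\sum_{(e,h)\in A}\exp\big(\mathrm i(\beta_\ell h+\gamma_\ell e)\big)=\sum_{(e,h)\in A'}\exp\big(\mathrm i(\beta_\ell h+\gamma_\ell e)\big)$$
identically. Distinct characters of $\mathbb R^2$ are linearly independent, so $A=A'$, a contradiction.

The same argument applies to the output and the countably many finite multisets of final colors. ∎

**Proof of Theorem 6.1.** The bounds on depth and load are Lemma 6.5, proved in Appendix B. Both "if" directions hold because isomorphisms extend to the lifting.

Fix parameters as in Lemma 6.4. Equal final states imply equal colors, so Lemma 6.3 gives assertion 2. If $z_{G_1}=z_{G_2}$, then the multisets of final colors agree. Any original node of $G_1$ then shares its color with a node of the other lifting, and its label shows that this node is original too. Lemma 6.3 gives $G_1\cong G_2$. ∎

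### A.3 Lower bounds

Colors determine the output of every lifted MPNN. For Theorem 7.1 it is therefore enough to find non-isomorphic inputs with the same multiset of final colors.

**Proof of Theorem 7.1(i).** Let $m=\lfloor(n-2)/6\rfloor$.

*The graph.* The graph $H$ has nodes $a_{i,b}$ for $0\le i\le m$ and $b\in\mathbb F_2$. For $i\in[m]$ and $b,c\in\mathbb F_2$, it also has a node $y_{i,b,c}$ adjacent to $a_{i-1,b}$ and $a_{i,c}$. There are $6m+2\le n$ nodes.

To draw $H$, put $a_{i,0}$ and $a_{i,1}$ at distance $i+1$ on opposite sides of the origin. Use the horizontal axis for even $i$ and the vertical axis for odd $i$. Put each $y$-node midway between its neighbors. Each quadrant then contains an outward zigzag without crossings, so $H$ is planar.

*The features.* For $x\in\mathbb F_2^m$, let $\zeta_x(y_{i,b,c})=b+c+x_i\in\{0,1\}$. Give $a_{0,0},a_{0,1},a_{m,0},a_{m,1}$ the features $2,3,4,5$, and give all other $a$-nodes the feature $6$. The path from $a_{0,0}$ through $y$-nodes of feature $0$ ends at $a_{m,\sum_ix_i}$. So vectors of different parity give non-isomorphic graphs.

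*The symmetries.* Let $U\subseteq\mathbb F_2^m$ be the even-weight subspace. For $u\in U$, put $\sigma_i=u_1+\dots+u_i$, so that $\sigma_0=\sigma_m=0$. The map
$$\pi_u:\quad a_{i,b}\mapsto a_{i,b+\sigma_i},\qquad y_{i,b,c}\mapsto y_{i,b+\sigma_{i-1},c+\sigma_i}$$
is an automorphism of $H$, and $\zeta_{x+u}\circ\pi_u=\zeta_x$.

Let $\Gamma$ be the group of automorphisms $g$ of the lifting that restrict to some $\pi_{u(g)}$ on $H$. The map $g\mapsto u(g)$ is a homomorphism onto $U$. Write $f_w^\ell(x)$ for the color of $w$ after layer $\ell$ under $\zeta_x$. Then
$$f_{gw}^\ell(x+u(g))=f_w^\ell(x). \tag{3}$$
In particular, $f_{gw}^\ell$ and $f_w^\ell$ depend on the same coordinates of $x$.

The stabilizer $\Gamma_w$ has index at most $M$. Its image $U_w\subseteq U$ therefore has codimension at most $k=1+\lfloor\log M\rfloor$ in $\mathbb F_2^m$.

**Claim.** *Each $f_w^\ell$ depends on at most $k^\ell$ coordinates.*

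This is clear for $\ell=0$. For $\ell\ge1$, split the arcs of $E_\ell$ entering $w$ into $\Gamma_w$-orbits $O_1,\dots,O_q$. Let $\Phi_j(x)$ be the multiset of messages along $O_j$, and let $\Phi_0=f_w^{\ell-1}$. These functions together determine $f_w^\ell$. By (3) and induction, each $\Phi_j$ depends on at most $k^{\ell-1}$ coordinates and is invariant under translation by $U_w$.

Let $I_j\supseteq U_w$ be the subspace of all translations that leave $\Phi_j$ invariant. The intersection $I=\bigcap_jI_j$ has codimension at most $k$. Hence $I=\bigcap_{j\in J}I_j$ for some set $J$ with $|J|\le k$.

If no $\Phi_j$ with $j\in J$ depends on coordinate $i$, then the $i$-th unit vector lies in $I$. In that case none of $\Phi_0,\dots,\Phi_q$ depends on coordinate $i$. So $f_w^\ell$ depends on at most $k\cdot k^{\ell-1}$ coordinates, which proves the claim.

Now suppose that $k^L<m$. The multiset of final colors on any $\Gamma$-orbit of nodes is invariant under $U$ and depends on at most $k^L$ coordinates. It is therefore also invariant under some unit vector. That vector and $U$ span $\mathbb F_2^m$, so the multiset does not depend on $x$. The output is then independent of $x$, a contradiction. Hence $k^L\ge m$. ∎

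**Proof of Theorem 7.1(ii).** Choose a prime $p$ with $n/2<p\le n$, and put $r=\lfloor M/p\rfloor\ge1$. Consider the cycle on $\mathbb Z_p$. The rotation $v\mapsto v+1$ extends to an automorphism $g$ of the lifting. Replacing $g$ by a suitable power with exponent $1$ modulo $p$, we may assume that its order is a power of $p$.

Every node is either fixed by $g$ or *moving*, with orbit length divisible by $p$. There are at most $r$ moving orbits, and a moving node receives at most $r$ arcs per layer. All original nodes are moving.

For a moving node $w$, let $R_0(w)=\{w\}\cap\mathbb Z_p$. Let $R_\ell(w)$ be the union of $R_{\ell-1}(w)$ and the sets $R_{\ell-1}(w')$ of its moving senders in layer $\ell$. Then $|R_\ell(w)|\le(r+1)^\ell$ and $R_\ell(gw)=R_\ell(w)+1$. So the set of differences
$$\Delta=\bigcup_{w\text{ moving}}\big(R_L(w)-R_L(w)\big)$$
contains $0$ and has at most $r(r+1)^{2L}$ elements.

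Suppose that $|\Delta|\le p-3$. Choose $a,b\notin\Delta$ with $a\ne\pm b$. Let $\zeta_a$ and $\zeta_b$ be the indicator functions of $\{0,a\}$ and $\{0,b\}$. They define non-isomorphic graphs. We prove the following for each layer $\ell$ by induction.

1. A fixed node has the same color under $\zeta_a$ and $\zeta_b$.
2. If $w$ is moving and $\zeta_a(v)=\zeta_b(v+j)$ for all $v\in R_\ell(w)$, then the color of $w$ under $\zeta_a$ equals the color of $g^jw$ under $\zeta_b$.
3. Every moving orbit has the same multiset of colors under $\zeta_a$ and $\zeta_b$.

First, statement 2 implies statement 3 at the same layer. Consider the patterns $v\mapsto\zeta_a(v+j)$ on $R_\ell(w)$. Since $a\notin\Delta$, each pattern contains at most one $1$. As $j$ ranges over $\mathbb Z_p$, every pattern with a single $1$ occurs exactly twice. The same is true for $\zeta_b$. Hence there is a pattern-preserving bijection $j\mapsto j'$ on the indices of the orbit of $w$. Apply statement 2 to $g^jw$ with shift $j'-j$.

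Statements 1 and 2 are immediate at layer 0. At a later layer, the senders of a fixed node with a given arc label form a union of orbits. So statement 1 follows from statements 1 and 3 for the previous layer. For statement 2, match the arcs entering $w$ with those entering $g^jw$ by means of $g^j$. Apply the previous statement 1 to the fixed senders, and the previous statement 2 to the moving senders and to $w$ itself.

The two outputs therefore agree, a contradiction. It follows that
$$n/2<p\le r(r+1)^{2L}+2\le(r+1)^{2L+2},$$
and $r\le2M/n$ gives (ii).

Finally, (i) implies $L\ge1$. Together with (i) and (ii), this gives $L=\Omega(D(n,s))$ when $M=O(sn)$. ∎

**Proof of Proposition 7.2.** When all blocks are triconnected, a layer of BasePlanE has the following dependencies (Dimitrov et al., 2023, Section 5).

- The encodings of a block depend on the previous states along its walk and on the first-visit numbering of that walk.
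- The CutEnc value of a cut node depends on its previous state and on a multiset with one entry per child block. The entry consists of the encoding of that block and the *sum* of the CutEnc values of its child cut nodes. Other nodes have CutEnc value zero.
- The new state of a node depends on its previous state and its CutEnc value. It also depends on the sums of the previous states over its neighbors and over the graph, and on the sums of the encodings of its blocks.

The output depends on the sum of the states at each layer. The Block-Cut tree is rooted at a centroid.

*The graphs.* Let $A_0$ and $A_0'$ be the wheels with three and four rim nodes, rooted at their hubs. For $1\le j\le k$, take a wheel with eight rim nodes, rooted at its hub. Identify three rim nodes with the roots of copies of $A_{j-1}$, and the other five with the roots of copies of $A_{j-1}'$.

Up to rotation and reflection there are five arrangements, one for each partition of $5$ into at most three parts. They give five non-isomorphic rooted planar graphs, each with at most $6\cdot8^j$ nodes.

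The wheel has $64$ starting choices for a Weinberg walk, and its $16$ automorphisms act freely on them. Hence there are at most four classes of walks. Two of the five graphs therefore receive walks of the same class on the new wheel. Call them $A_j$ and $A_j'$. For $j<k$ we use the walks they receive as branches, and for $j=k$ those they receive as entire inputs.

In $A_k$ and $A_k'$ the top wheel is the unique centroid. So these two graphs are also non-isomorphic as unrooted graphs.

*The states.* Call a copy of $A_j$ or $A_j'$ a *level-$j$ copy*. Identify the copies of each graph with each other, compatibly with their walks and subcopies. We claim that, for $0\le\ell\le k$, the following hold across both inputs after layer $\ell$.

- (a) For $j\ge\ell$, the state of the root of a level-$j$ copy depends only on $j$.
- (b) The state of any other node depends only on the kind of the level-$\max\{\ell-1,0\}$ copy containing it, and on its position in that copy.

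This holds at $\ell=0$ because the features are constant. Assume that it holds for some $\ell<k$. Then the states in every level-$\ell$ copy are determined by kind and position. Both inputs have equally many level-$\ell$ copies of each kind, so their global sums agree.

In layer $\ell+1$, consider the top wheel of a level-$j$ copy with $j\ge\ell+1$. Its rim nodes all have the same previous state. Walks of the same class have the same first-visit numbering and visit the hub at the same times. Thus the encodings of this wheel depend only on $j$.

Inside level-$\ell$ copies, block encodings and CutEnc values are determined by kind and position. At level $\ell+1$, CutEnc always sums three values of one kind and five of the other. Its value is therefore the same at all roots of that level, and inductively at all roots of each higher level.

Every argument of the update at a root of level $j\ge\ell+1$ now depends only on $j$. In a level-$\ell$ copy, every argument depends only on kind and position, since the neighbors and the block outside the copy contribute fixed values. This proves (a) and (b) for $\ell+1$.

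Hence the two inputs have the same multiset of states at every layer $\ell\le k$, and their outputs agree. ∎

## B Runtime analysis of FlatPlanE

We prove Lemma 6.5 and bound the preprocessing time.

**Height of the recursion.** Let $\eta(P)$ be the number of pieces on a longest chain of the recursion starting at $P$. Each step divides the weight by at least $t\ge2$, and $\mu(T)=O(n)$.

If $s\ge n$, then every piece has $t\ge\max\{2,\sqrt{\log(sn)/2}\}$.

If $s<n$, then pieces of weight at least $2^{\sqrt{\log n}}$ have $t\ge\max\{2,(\log n)^{1/4}\}$. A chain contains at most $1+\sqrt{\log n}$ lighter pieces. Also, $\log\log(sn)\le1+\log\log n$.

In both cases,
$$\eta(T)=O\Big(1+\frac{\log n}{\log\log(sn)}\Big).$$

**Number of layers.** Let $\tau(P)$ be the layer by which all nodes $\mathsf{out}(P,\cdot)$ are finished. We prove by induction that
$$\tau(P)\le7\eta(P)+\log_s\mu(P). \tag{4}$$
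Put $b=7(\eta(P)-1)+\log_s\mu(P)$. By induction, every component $Q$ of $P-X$ has $\tau(Q)\le b$.

Fix $x\in X$. If $Q$ feeds a port node that is read in stage 0 at $x$, then (2) gives the stronger bound $\tau(Q)\le b-\log_sm_x$. This bound is nonnegative because $m_x\le\mu(P)$, so it also covers the original nodes.

These port nodes are therefore finished by layer $b-\log_sm_x+1$, and stage 0 by layer $b-\log_sm_x+2$. The remaining $\lceil\log_sm_x\rceil$ numbered stages end by layer $b+3$. All other port nodes and $\mathsf{rot}(x)$ are finished by layer $b+1$. The closing stage, the star nodes, the glue nodes and the out nodes take four more layers. Hence $\tau(P)\le b+7$, which is (4).

Taking $P=T$ gives $\tau=O(D(n,s))$.

**Load of PortEnc and FrameEnc.** The skeleton $S_x$ has $O(\mu(x))$ ports and frames, and there are $O(n)$ pieces. So these encoders have $O(n)$ nodes, and PortEnc has $O(n)$ arcs.

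Stage 0 at $x$ has at most $120m_x$ receivers, each with $O(\mu(x)/m_x)$ incoming arcs. It therefore has $O(\mu(x))$ arcs. The same bound holds for the loops and for the closing stage. Each remaining stage has $s|F_x|=O(s\mu(x))$ arcs. A layer contains at most one stage for each $x$, so these encoders contribute $O(sn)$ arcs per layer.

**Load of StarEnc and GlueEnc.** If $|\partial P_x|\le2$, then StarEnc has at most $2|F_x|$ arcs at $x$. These sum to $O(n)$.

If $|\partial P_x|\ge3$, then some marked node is regular, and its orbit consists of marked nodes. Thus $m_x\le|Z_P|$, and StarEnc has at most $120\,|Z_P|\cdot|Z_P|!$ arcs at $x$.

By (1), the nodes and arcs of a piece $P$ not yet counted number at most
$$2^{O(t\log t)}=O\big(\sqrt{s\mu(P)}\big).$$
Here we used that $t\log t=o(\log(s\mu(P)))$ as $s\mu(P)\to\infty$.

Any two pieces are nested or disjoint, and the weight at least halves at each step. Hence the pieces with weight in $[2^j,2^{j+1})$ are pairwise disjoint, and
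$$\sum_P\sqrt{s\mu(P)}\le\sum_{j\ge0}\frac{\mu(T)}{2^j}\sqrt{s\,2^{j+1}}=O(\sqrt s\,n).$$
The reversed layers have the same sizes as the forward layers. The load is therefore $O(sn)$, which completes the proof of Lemma 6.5. ∎

**Preprocessing.** The decomposition takes time $O(n^2)$, and each of the $O(\log n)$ levels of splitting takes linear time. At $x$, we generate and compare $O(\mu(x))$ enumerations and test $O(\mu(x))$ candidates for $\rho_x$. Each takes linear time when port lists are radix-sorted, so the total is $\sum_xO(\mu(x)^2)=O(n^2)$.

Writing and scheduling the arcs is linear in their total description length. A label consists of $O(1)$ integers, except on the arcs counted by the term $2^{O(t\log t)}$. There it consists of $O(t)$ integers, and the extra factor is absorbed by that term. The overall cost is $O(n^2+snL)$ integer operations.
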